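# Trading Metadata for Predictor Calls in Learning-Augmented Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented LRU (LARU) is 1-consistent and $O(k)$-robust for a cache of $k$ unit-size items. It keeps $O(k)$ words of metadata and obtains next-request-time predictions in one of two modes. The synchronous mode calls the predictor on up to $k$ cached items per miss. The asynchronous mode calls it on each requested item and stores the answer. We ask how far metadata and calls can be reduced together. Metadata is everything kept between requests except the unordered set of cached items. A clock and a read-only random string are free.

With synchronous calls, we give a randomized $(1+\varepsilon)$-consistent, $O(k)$-robust algorithm with only $O(1)$ words of metadata and $O(1/\varepsilon)$ expected amortized calls per request. We then prove that, for $1/k\le\varepsilon\le1/2$, every $(1+\varepsilon)$-consistent algorithm with $S$ bits of metadata and $Q$ calls per request satisfies $(Q+1)(S+\varepsilon k\log(1/\varepsilon))=\Omega(k)$. For 1-consistency the bound is $(Q+1)(S+\log k)=\Omega(k)$. A second algorithm matches it for all $S$ from a constant number of words up to $k/\log^2k$ bits. No such saving is possible in the asynchronous mode. It needs $\Omega(k\log(1/\varepsilon))$ bits for $\varepsilon$ between $1/k$ and a small absolute constant, and $\Omega(k\log k)$ bits for 1-consistency.

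## 1 Introduction

A prediction-driven cache has costs besides its misses. It spends memory on priorities, recency information and eviction records, and it spends computation on the predictor. Chen et al. [1] treat such overheads as a design criterion alongside consistency and robustness. Their algorithm LARU is 1-consistent and $O(k)$-robust, and they regard its $O(k)$ space as acceptable because LRU uses as much.

**The two modes of LARU and their costs.** In *Sync* mode, LARU asks for the next-request times of all eviction candidates when a miss occurs. With accurate predictions, all $k$ cached items are candidates. In *Async* mode, it asks once per request, about the requested item, and keeps the answers in a table. Thus one mode pays for its predictions with $k$ calls per miss and the other with $k$ stored values. Both also maintain an LRU order and a record of recent evictions, which is used to detect errors.

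**Existing algorithms and the space question.** Randomized algorithms now combine 1-consistency with robustness $H_k+O(1)$ [7], and even exactly $H_k$ [8]. Another line of work reduces the number of predictor calls [5, 9]. These algorithms all keep at least a bit per cached item, in the form of marks, work-function layers or simulated caches. To our knowledge, no earlier algorithm is nearly optimal with $o(k)$ bits and a constant number of calls per request, and no lower bound relates the two resources.

### 1.1 Our contributions

We work with unit-size items and next-request-time predictions. Calls per request are expected and amortized. Section 2 gives the model.

- **Constant metadata suffices for near-optimality.** In Sync mode, the randomized algorithm Sweep is $(1+\varepsilon)$-consistent and $O(k)$-robust with $O(1)$ words and $O(1/\varepsilon)$ calls per request (Theorem 1). It stores nothing per item. Its error detector watches one pair of items at a time.
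- **A lower bound for every algorithm.** For $1/k\le\varepsilon\le1/2$, $(1+\varepsilon)$-consistency requires $(Q+1)(S+\varepsilon k\log(1/\varepsilon))=\Omega(k)$ (Theorem 3). This holds for randomized algorithms, without any robustness requirement. For $S\le\varepsilon k\log(1/\varepsilon)$, it shows that the $O(1/\varepsilon)$ calls of Sweep are optimal within a factor $O(\log(1/\varepsilon))$.
- **The tight trade-off for 1-consistency.** Given a free random hash function, the algorithm Tournament is 1-consistent and $O(k)$-robust with $S$ bits plus $O(1)$ words and $O(k/S+\log^2k)$ calls per request (Theorem 2). Hence $\Theta(k/S)$ calls are necessary and sufficient, for $S$ from a constant number of words up to $k/\log^2k$ bits.
- **The two modes are separated.** For $\varepsilon$ between $1/k$ and a small absolute constant, Async mode needs $\Omega(k\log(1/\varepsilon))$ bits. For 1-consistency it needs $\Omega(k\log k)$ bits (Theorem 4). So the space of asynchronous LARU is optimal when words have $O(\log k)$ bits.

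| Algorithm | Consistency | Robustness | Metadata | Calls per request |
|---|---|---|---|---|
| LARU, Sync [1] | $1$ | $O(k)$ | $O(k)$ words | up to $k$ |
| LARU, Async [1] | $1$ | $O(k)$ | $O(k)$ words | $1$ |
| Sweep, Sync | $1+\varepsilon$ | $O(k)$ | $O(1)$ words | $O(1/\varepsilon)$ |
| Tournament, Sync | $1$ | $O(k)$ | $S$ bits $+\,O(1)$ words | $O(k/S+\log^2k)$ |

## 2 Preliminaries

The cache holds $k\ge6$ items and starts empty. Requests $\sigma_1,\dots,\sigma_n$ arrive online. An item is loaded only when it is requested, and an eviction occurs only on a miss with a full cache. ALG and OPT denote the numbers of misses of an algorithm and of the offline optimum. Evicting the item whose next request is furthest away is optimal [2]. Logarithms are binary.

A *call* on item $y$ at time $t$ returns a value $f_t(y)$. The requests and the function $f$ are fixed in advance. The predictor is *accurate* if $f_t(y)$ is always the first time after $t$ at which $y$ is requested, or $\infty$ if there is none. The *key* of $y$ at time $t$ is the pair $(f_t(y),y)$, ordered lexicographically, so distinct items have distinct keys.

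A *Sync* algorithm may call the predictor on any item requested so far, including the current one. Our algorithms need only the current item and cached items. An *Async* algorithm may call it only on $\sigma_t$. An algorithm makes $Q$ *calls per request* if its expected number of calls is at most $Qn$.

An algorithm is $\alpha$-*consistent* if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{OPT}$ whenever the predictor is accurate. It is $\beta$-*robust* if $\mathbb E[\mathrm{ALG}]\le\beta\,\mathrm{OPT}$ for every predictor.

We count memory in the manner of Raghavan and Snir [10]. The algorithm can always read the set of cached items, the current request, the time and a read-only random string. Anything else that it carries from one request to the next is *metadata*. This includes any ordering of the cached items, such as an LRU list. A *word* holds an item name, a prediction or an $O(\log k)$-bit counter. Our lower bounds allow unlimited scratch space within a request, while our algorithms use $O(1)$ words of it.

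## 3 The Sweep algorithm

Our algorithms have two parts. A *proposer* suggests a cached item whenever an eviction is needed. A wrapper, SpotCheck, makes the final choice and provides robustness.

**Detecting mispredictions with one pair.** LARU exploits the fact that the early return of an evicted item can certify an error [1, Lemma 1]. We keep this idea but record only one eviction at a time. If $v$ is evicted while a cached item $p$ has a smaller key, the predictor has claimed that $v$ will not return before $p$ is requested. This claim can be checked with two words. We do not know how long to wait for $v$, so we choose the waiting time at random.

Starting when the cache fills, we divide the run into *rounds* of $16k$ evictions. A round is a *fallback* round if an alarm was raised in the previous round, and is *trusting* otherwise. Each round starts with no stored pair and no alarm.

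Let $I=\lceil\log 4k\rceil$. A trusting round draws $d=2^i$ with probability $2^{-i-1}$ for $0\le i<I$, and $d=2^I$ with the remaining probability. It also draws a uniform offset $o$ modulo $d$.

```
Algorithm 1: SpotCheck, on request σ_t
1  if a pair (v,p) is stored:
2      if σ_t = p: discard the pair
3      else if σ_t = v: raise the alarm
4  if σ_t causes the j-th eviction of the round:
5      u ← the proposer's suggestion
6      u' ← a uniformly random cached item
7      v ← u' if the round is a fallback round or key(u') > key(u);
           otherwise v ← u
8      if the round is trusting and j ≡ o (mod d):           // a test
9          discard any stored pair
10         p ← an independent uniformly random cached item
11         if key(p) < key(v): store (v,p)
12     evict v
```

The *test coins* are $d$, $o$ and the items $p$. The proposer does not see them, so they do not affect the evictions of the current round. SpotCheck uses $O(1)$ words and $O(1)$ calls per eviction.

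**Lemma 1.** *With any proposer, SpotCheck is $O(k)$-robust. With an accurate predictor it never raises an alarm, so every victim has a key at least that of the proposal.*

*Proof.* With an accurate predictor, $\mathrm{key}(p)<\mathrm{key}(v)$ implies that $p$ is requested before any return of $v$. This proves the second statement.

For the first, assume that the cache fills, since otherwise $\mathrm{ALG}=\mathrm{OPT}$. Let $A$ be our cache. Let $O$ be the cache of a fixed optimal algorithm that serves each request just before we do. Call one of our evictions *good* if the victim is outside $O$.

The quantity $|A\setminus O|$ starts at zero. An offline eviction changes it by at most one, a good eviction lowers it by one, and our other evictions leave it unchanged. So there are at most OPT good evictions.

A *segment* is a trusting round together with the fallback round that follows it, if any. Its *gain* is its number of offline evictions and good evictions, plus $k$ if the input ends before the segment is complete. The total gain is at most $2\,\mathrm{OPT}+k\le3\,\mathrm{OPT}$. We show that every segment has expected gain at least $1/896$, conditional on the past. The expected number of segments is then $O(\mathrm{OPT})$. Each has at most $32k$ evictions, so the lemma follows.

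Let $D=A\setminus O$ at the start of a segment, and let $x=|D|\le k$. Call the trusting round *quiet* if it is completed with no offline eviction and no good eviction. A round that is not quiet yields gain at least one. In a quiet round:

- $O$ is constant;
- the items of $D$ stay cached and are not requested;
- exactly $x\ge1$ items of $O$ are missing from $A$ at all times.

Call an eviction *exposed* if some item of $D$ has a key at least that of the proposal $u$. If the round has been quiet so far, an exposed eviction is good with probability at least $1/k$, by Lines 6–7. So the probability of a quiet round with at least $k$ exposed evictions is at most $(1-1/k)^k<1/2$. Let $F$ be the event that the round is quiet and has fewer than $k$ exposed evictions. It suffices to show that the expected gain given $F$ is at least $1/448$.

*An alarm has probability at least $1/(112x)$.* Condition on any run of the round in $F$, leaving the test coins random. Let $v_j$ be the $j$-th victim. Let $\ell_j$ count the indices $j'\in[j,16k]$ such that $v_j$ is continuously absent from eviction $j$ until just after eviction $j'$. All victims lie in $O$, so each $j'$ is counted at most $x$ times, and $\sum_j\ell_j\le16kx$.

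Call $j$ *useful* if it is not exposed, $\ell_j<4x$ and $j\le16k-4x$. These conditions exclude at most $k$, $4k$ and $4k$ indices, respectively, so at least $7k$ indices are useful. For useful $j$, the item $v_j$ returns and causes eviction $j+\ell_j<j+4x$.

With probability at least $1/(16x)$, $d$ is the power of two in $[4x,8x)$. Condition on this. Suppose that a test at a useful index $j$ draws $p\in D$. Since $j$ is not exposed, the pair $(v_j,p)$ is stored. The item $p$ is not requested, and $v_j$ returns before the next test, so the alarm is raised.

The number $U$ of useful tests satisfies $U\le\lceil16k/d\rceil\le5k/x$. Its mean over the offset is at least $7k/(8x)$. Using $1-e^{-y}\ge y/6$ for $0\le y\le5$, the alarm has probability at least
$$\mathbb E\big[1-e^{-Ux/k}\big]\ge\frac{x\,\mathbb E[U]}{6k}\ge\frac7{48}>\frac17 .$$

*The fallback round has expected gain at least $x/4$.* Let $T$ count its evictions that are made while its accumulated gain is below $x/2$. At each of them $|A\setminus O|\ge x/2$, so each is good with probability at least $x/(2k)$. The expected gain is therefore at least $8x\Pr[T=16k]$. If $T<16k$, the gain is at least $x/2$. One of these two cases has probability at least $1/2$, which gives the claim.

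Multiplying the two bounds gives $1/448$. ∎

**Design of Sweep.** One pass over the cache can find a threshold above which about $r$ keys lie. A second pass, by a hand as in CLOCK [16], then supplies $r$ victims. We will show that this costs $O(r)$ extra misses per $\Omega(k)$ requests. To make that an $\varepsilon$ fraction of the cost, we let $r$ follow a decaying count of recent evictions.

Fix $0<\varepsilon\le1$, and put $\delta=\varepsilon/12$ and $L=\lfloor k/2\rfloor$. Divide time into *periods* of $L$ requests. A counter $B$ starts at $L$, increases by one after each eviction, and is replaced by $\lfloor B/2\rfloor$ at the end of each period. Thus $B\le2L\le k$.

```
Algorithm 2: the Sweep proposer, when an eviction is needed
1  if no epoch is open:
2      open an epoch;  r ← 1 + ⌊δB⌋
3      repeat
4          τ ← the largest key among ⌈k/r⌉ independent uniformly
               random cached items
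5      until the number of cached keys ≥ τ is in [r, 2r−1]    // one pass
6      place the hand before all item names
7  starting at the hand's position (inclusive), move the hand through
       the cached items in name order, stopping at the first key ≥ τ
8  propose that item; if the hand has run off the end, propose any item
   An epoch closes after r evictions or at the end of the period,
   whichever comes first.
```

**Algorithm description.** Sweep is SpotCheck with this proposer. The proposer stores only $B$, $r$, $\tau$, the hand and the number of evictions in the open epoch. The hand never moves backward within an epoch. Note that $r\le1+k/12\le k/4$.

**Lemma 2.** *With an accurate predictor, every run of Sweep satisfies $\mathrm{ALG}\le(1+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Consider an epoch opened at time $a$, and let $\theta$ be the time component of its threshold $\tau$. Call the cached items with key at least $\tau$ at the opening *marked*. At least $k-2r+1>L$ cached items are unmarked. If $\theta$ is finite, they have distinct next-request times in $(a,\theta)$. Hence $\theta>a+L$ in every case, and no marked item is requested during the epoch.

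There are at least $r$ marked items, and the hand never passes one that is still cached. So Line 7 always succeeds. By Lemma 1, every victim of the epoch has key at least $\tau$.

We now cut the input into windows from right to left, starting with $b=n$. Call an eviction at time $t\le b$ *early* if its victim is requested in $(t,b]$. If there is no early eviction, each item misses at most once in $[1,b]$. Then Sweep is optimal on this prefix, and we stop.

Otherwise, take the last early eviction, and let $a$, $r$ and $\theta$ belong to its epoch. Then $a+L<\theta\le b$. Let $N$ be the set of items requested in $[a,b]$. The optimal algorithm holds $\sigma_a$ after time $a$, so it misses at least $|N|-k$ times in $(a,b]$.

After time $a$, our cache contains $\sigma_a$ and all unmarked items. These are at least $k-2(r-1)$ members of $N$. Each of our misses in $(a,b]$ is of one of two kinds:

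- It is the first request to an item that was absent after time $a$. There are at most $|N|-k+2(r-1)$ of these.
- It is the return of the victim of an early eviction made after time $a$. All such evictions belong to this epoch, so there are at most $r-1$ of these.

Thus we exceed the optimal algorithm by at most $3(r-1)$ misses in $(a,b]$. Set $b\leftarrow a$ and repeat.

Successive values of $a$ differ by more than $L$, so they lie in different periods. Let $B_i$ be the largest value of $B$ in period $i$, and let $E$ be the total number of evictions. The halving rule gives $\sum_iB_i\le2(L+E)$. If $E>0$, then $L+E\le\mathrm{ALG}$, and so
$$\mathrm{ALG}\le\mathrm{OPT}+3\delta\sum_iB_i\le\mathrm{OPT}+\frac\varepsilon2\,\mathrm{ALG}.$$
The claim follows from $1/(1-\varepsilon/2)\le1+\varepsilon$. If $E=0$, then $\mathrm{ALG}=\mathrm{OPT}$. ∎

**Theorem 1.** *For $0<\varepsilon\le1$, Sweep is a randomized Sync algorithm that is $(1+\varepsilon)$-consistent and $O(k)$-robust. It uses $O(1)$ words of metadata and, for every predictor, $O(1/\varepsilon)$ calls per request. The hidden constants are absolute.*

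*Proof.* By Lemmas 1 and 2, it remains to count calls. We may assume $n>k$, since otherwise there are none.

*An epoch makes $O(k)$ expected calls.* Rank the cached keys from the largest, and put $q=\lceil k/r\rceil$. All $q$ samples in Line 4 have rank at least $r$ with probability at least $(1-r/k)^q\ge4^{-qr/k}\ge4^{-5/4}$. Given this, some sample has rank at most $2r-1$ with probability at least $1-1/e$. So a trial succeeds with probability greater than $1/10$, and it costs $O(k)$ calls. The hand passes each name at most once, at most $k+L$ names are cached during the epoch, and the hand stops at most $r$ times.

*There are $O(n/(\varepsilon k))$ epochs.* Let $P=\lceil n/L\rceil$. At most $P$ epochs are cut short by the end of a period or of the input. Every other epoch raises $B$ by
$$r\ge\max\{1,\delta B\}\ge\tfrac\delta2\,(B+1/\delta).$$
It therefore raises $\Psi=\ln(B+1/\delta)$ by at least $\delta/4$. Each halving lowers $\Psi$ by at most $\ln2$, and $\Psi$ never exceeds its initial value by more than $\ln2$. So there are at most $(4/\delta)(P+1)\ln2$ such epochs.

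The total is $O(n/\varepsilon)$ calls, including those of SpotCheck. ∎

## 4 Exact consistency with sublinear metadata

To be 1-consistent, it suffices to propose the largest key at every eviction. We adapt the priority queue of Pagter and Rauhe [13], a tournament whose nodes store only part of their winner's address. Since our cache is an unordered, changing set, we use hash values as addresses.

**Design of Tournament.** Given $4\le S\le k$, let $g=\lfloor\log(S/4)\rfloor$. The random string supplies a uniformly random hash function $h$ from items to $\{0,1\}^{2g}$. It is replaced by an independent one after every $k$ requests.

The *cell* of a bit string $s$ is the set of cached items whose hash begins with $s$. Its *winner* is the member with the largest key. The strings of length at most $g$ form a binary tree, in which a string of length $g-i$ has height $i$.

A node $s$ of height $i$ stores the $2i$ bits that follow $s$ in the hash of its winner. If its cell is empty, these bits are arbitrary. There are two operations.

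- To *locate* the winner of $s$, append the stored bits to $s$. Call the predictor on the cell of the resulting string of length $g+i$, and return the item with the largest key, if any.
- To *recompute* an internal node, locate the winners of its two children and store the bits of the one with the larger key.

The proposer locates the winner of the root. If this returns nothing, it proposes any cached item.

The whole tree is recomputed bottom-up when the cache first fills and whenever $h$ is subsequently replaced. After every other request with a full cache, we recompute bottom-up the nodes that are prefixes of the hash of the requested item or of the victim. Tournament is SpotCheck with this proposer.

**Theorem 2.** *For $4\le S\le k$, Tournament is a randomized Sync algorithm that is 1-consistent and $O(k)$-robust. It uses $S$ bits plus $O(1)$ words of metadata, with its hash functions read from the free random string. For every predictor it makes $O(k/S+\log^2k)$ calls per request.*

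*Proof.* The tree takes $\sum_i2i\cdot2^{g-i}\le4\cdot2^g\le S$ bits. Robustness follows from Lemma 1.

With an accurate predictor, a key changes only when its item is requested. So only the recomputed nodes can have new winners, and by induction every node locates its true winner. The proposal then has the largest cached key, and Lemma 1 shows that it is evicted. This is Belady's rule.

To count calls, fix one hash function. The items cached during its lifetime belong to a set of at most $2k$ items: those cached at the start and those requested next. This set is independent of the hash function, whatever the predictor does.

For $\ell\le2g$, there are at most $k^2$ strings of length $\ell$. By a Chernoff bound and a union bound, the largest number of these items sharing a hash prefix of length $\ell$ has expectation $O(k2^{-\ell}+\log k)$. Locating or recomputing a node of height $i$ thus takes $O(k2^{-g-i}+\log k)$ expected calls.

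Summing over two root paths gives $O(k/S+\log^2k)$ calls per request. Recomputing the whole tree takes
$$\sum_i2^{g-i}\,O(k2^{-g-i}+\log k)=O(k\log k)$$
expected calls, and this happens $O(n/k)$ times. ∎

## 5 Lower bounds

Let $n=5kR$ for an integer $R\ge1$, and let $1/k\le\varepsilon\le1/2$. We assume only that
$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\,\mathrm{OPT}+R\tag{1}$$
on every sequence of length $n$ over a universe of $n$ items, with an accurate predictor. Every $(1+\varepsilon)$-consistent algorithm satisfies (1). So does an algorithm whose guarantee has an additive constant, once $R$ is large. No constant below depends on $R$. Words on these inputs have $O(\log n)$ bits.

The proof must deal with two difficulties. Exact next-request times could reveal how many evictions are coming, which would let the algorithm select all its victims at once. Also, the algorithm can encode information in its choice of cached items, which is not charged as metadata.

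### 5.1 The hard input

Fix an integer $1\le w\le k/4$ and put $m=2\lfloor k/(4w)\rfloor$. Then $k/4\le mw\le k/2$.

The input consists of $R$ independent *episodes* on disjoint sets of items, whose names are fixed in advance. An episode has a set $X$ of $k$ *old* items, *fresh* items $y_1,y_2,\dots$, and a filler item $z$. The old items receive the ranks $1,\dots,k$ uniformly at random. Independently, $J$ is uniform in $\{1,\dots,m\}$, and $c=Jw$. The episode has five stages of $k$ requests each:

1. The old items, in a fixed order.
2. The items $y_1,\dots,y_c$, followed by $k-c$ copies of $z$.
3. The same requests as in Stage 2.
4. The old items, in decreasing order of rank.
5. The items $y_1,\dots,y_c$ and the old items of rank greater than $c$.

Until $y_c$ has been served in Stage 2, a call can return only three things. For an old item it returns the item's position in Stage 4. For a fresh item it returns a fixed position in Stage 3. For an item of an earlier episode it returns $\infty$. None of these depends on $J$. So the run up to that point is a prefix of the run with $J=m$, and we make the following definitions on the latter run.

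*Block $j$* consists of the requests to $y_{(j-1)w+1},\dots,y_{jw}$ in Stage 2. *Band $j$* consists of the old items with ranks in $((j-1)w,jw]$. Let $C_j$ be the cache after block $j$, and let $q_j$ be the number of calls in that block. Define
$$K_j=\{y_1,\dots,y_{jw}\}\cup\{\text{old items of rank}>jw\},\qquad W_j=|K_j\setminus C_j|=|C_j\setminus K_j|.$$

Expectations below are also over a uniformly random choice of episode. Let $\mathcal H$ consist of this choice, the algorithm's random string and all earlier episodes. Then $\mathcal H$ determines the cache $C_{\rm init}$ at the start of the episode, and it is independent of the ranks and of $J$.

**Lemma 3.** *Under (1), $\sum_{j=1}^m\mathbb E[W_j]\le7\varepsilon km$. Moreover, for $j\ge2$, block $j$ evicts at least $w-W_{j-1}-W_j$ items of band $j$.*

*Proof.* An offline algorithm can serve an episode with $k+2c+3$ misses. It loads $X$, evicts the old items of ranks $1,\dots,c$ for the fresh items, and evicts the item of rank $c+1$ for $z$. It then uses the slot of $z$ for its $c+1$ misses in Stage 4 and its one miss in Stage 5.

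The online algorithm misses on the first requests to the $k+c$ old and fresh items. Every item of $K_J$ is requested in Stage 3 or in the first $k-c$ requests of Stage 4, which causes at least $W_J$ further misses. The last $c$ requests of Stage 4 and the requests of Stage 5 involve $k+c$ distinct items, which causes at least $c$ more. Its cost is therefore at least $k+2c+W_J$.

Averaging (1) over the input, and using $c\le k/2$ and $\varepsilon k\ge1$, gives
$$\mathbb E[W_J]\le3+\varepsilon(2k+3)+1\le7\varepsilon k .$$
Since $J$ is uniform and independent of $W_1,\dots,W_m$, this is the first claim.

Band $j$ is contained in $K_{j-1}$ and is disjoint from $K_j$. So at least $w-W_{j-1}$ of its items lie in $C_{j-1}$, and at most $W_j$ lie in $C_j$. ∎

### 5.2 Synchronous calls

We follow the method of Borodin and Cook [11] and Beame [12]: a short computation from a fixed state is unlikely to find many correct outputs, and there are few states. Here a state includes the cache contents. We can afford this because, by Lemma 3, the cache is usually close to $K_j$.

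**Lemma 4.** *Suppose that the algorithm has $S$ bits of metadata, that $1\le\Delta\le k$, and that*
$$S+2\Delta\log(2ek/\Delta)+2\le w\le k/200 .$$
*Then, for $2\le j\le m$,*
$$\Pr\big[W_{j-1}\le\Delta,\ W_j\le\Delta,\ q_j\le k/200\big]\le1/4 .$$

*Proof.* Condition on $\mathcal H$ and on the assignment of the ranks $1,\dots,(j-1)w$. This fixes $K_{j-1}$. The set $Y$ of remaining old items has size at least $k/2$, and their ranks are uniformly random.

A cache with $W_{j-1}\le\Delta$ is obtained from $K_{j-1}$ by removing at most $\Delta$ items and adding equally many from $C_{\rm init}\cup X$. There are at most $(ek/\Delta)^\Delta(2ek/\Delta)^\Delta$ such caches. Hence there are at most $2^{w-2}$ possible pairs of cache and metadata at the start of block $j$.

Fix one such pair and run block $j$ from it, whether or not the actual run reaches it. Say that an item is *touched* when it is the subject of a call or is evicted. Reveal the rank of an item of $Y$ when it is first touched, and stop after $M=\lfloor k/100\rfloor$ distinct items of $Y$ have been touched.

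The next touched item is determined by the ranks revealed so far. Its rank is uniform among at least $k/4$ values, of which at most $w$ belong to band $j$. Put $s=\lceil w/2\rceil$. The probability that this run touches at least $s$ items of band $j$ is at most
$$\binom Ms\Big(\frac{4w}k\Big)^s\le\Big(\frac{8e}{100}\Big)^s\le2^{-w}.$$
By a union bound, this happens for some pair with probability at most $1/4$.

Now suppose that the event in the lemma occurs. The actual run starts block $j$ from one of the pairs and touches at most $k/200+w\le k/100$ items. The hypothesis gives $w\ge4\Delta$, so by Lemma 3 the run evicts at least $w-2\Delta\ge w/2$ items of band $j$. This is the event that we have just bounded. ∎

**Theorem 3.** *Let $n=5kR$ and $1/k\le\varepsilon\le1/2$. Suppose that a possibly randomized Sync algorithm satisfies (1), uses $S$ bits of metadata, and makes $Q$ calls per request on those inputs. Then*
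$$(Q+1)\big(S+\varepsilon k\log(1/\varepsilon)\big)=\Omega(k).$$
*In particular, a 1-consistent algorithm satisfies $(Q+1)(S+\log k)=\Omega(k)$.*

*Proof.* Put $\Delta=224\varepsilon k$. If $\Delta>k$, then $\varepsilon k\log(1/\varepsilon)=\Omega(k)$ and we are done. Otherwise let
$$w=\big\lceil S+2\Delta\log(2ek/\Delta)+2\big\rceil=O\big(S+\varepsilon k\log(1/\varepsilon)\big).$$
If $w>k/200$, we are again done. So assume that Lemma 4 applies.

Lemma 3 and Markov's inequality give $\sum_j\Pr[W_j>\Delta]\le m/32$. By Lemma 4,
$$\sum_{j=2}^{m/2+1}\Pr[q_j>k/200]\ \ge\ \frac34\cdot\frac m2-2\cdot\frac m{32}=\frac{5m}{16}.$$
Each of these blocks occurs in the actual input with probability $\Pr[J\ge j]\ge1/2$, independently of $q_j$. An episode has at most $5kQ$ expected calls. Therefore
$$5kQ\ge\frac12\cdot\frac{5m}{16}\cdot\frac k{200},$$
and $Q=\Omega(m)=\Omega(k/w)$. For 1-consistency, take $\varepsilon=1/k$. ∎

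**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $n=5kR$, let words have $\omega=\Theta(\log n)$ bits, and let $C\omega\le S\le k/\log^2k$ and $0\le\varepsilon\le1/2$. Let $Q^*$ be the optimal number of calls per request for $(1+\varepsilon)$-consistent Sync algorithms with $S$ bits of metadata, on inputs of length $n$ over $n$ items.*

- *If $\varepsilon=0$ or $S\ge\varepsilon k\log(1/\varepsilon)$, then $Q^*+1=\Theta(k/S)$.*
- *Otherwise, $Q^*+1$ is $\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$ and $O(1/\varepsilon)$.*

*Both upper bounds are attained by $O(k)$-robust algorithms.*

*Proof.* For the upper bounds, use Theorem 2 with $S/2$ bits, and Theorem 1. For the lower bounds, apply Theorem 3 with $\max\{\varepsilon,1/k\}$, noting that $S=\Omega(\log k)$. ∎

### 5.3 Asynchronous calls

An Async algorithm learns nothing about the old items during Stage 2. Its state after Stage 1 must therefore identify the bands of many items at once.

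**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for $n=5kR$ and $1/k\le\varepsilon\le\varepsilon_0$, every possibly randomized Async algorithm satisfying (1) uses $\Omega(k\log(1/\varepsilon))$ bits of metadata. In particular, for $k\ge1/\varepsilon_0$, 1-consistency requires $\Omega(k\log k)$ bits.*

*Proof.* Take $w=\lceil112\varepsilon k\rceil\le113\varepsilon k$. For small $\varepsilon_0$ we have $m\ge8$ and $8w<k$. Let $Z$ count the old items that lie in band $j$ and are evicted in block $j$, summed over $2\le j\le m$. By Lemma 3,
$$\mathbb E[Z]\ge(m-1)w-14\varepsilon km\ge\tfrac34\,mw .$$
Put $s=mw/2$, an integer in $[k/8,k/4]$. Since $Z\le mw$, we have $\Pr[Z\ge s]\ge1/2$.

Condition on $\mathcal H$. After Stage 1, the cache is a subset of $C_{\rm init}\cup X$, so there are at most $2^{S+2k}$ pairs of cache and metadata. Fix one. Calls during the blocks concern only fresh items. The pair therefore determines which old items are evicted in each block, independently of the ranks.

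At most $mw=2s$ old items are evicted. Any given $s$ of them all lie in their prescribed bands with probability at most $(w/(k-s))^s\le(2w/k)^s$. There are at most $4^s$ choices of these $s$ items. A union bound over choices and pairs gives
$$\tfrac12\le2^{S+2k}\,(8w/k)^s .$$
Hence
$$S\ge\frac k8\log\frac1{904\,\varepsilon}-2k-1,$$
which is $\Omega(k\log(1/\varepsilon))$ when $\varepsilon_0$ is small enough. ∎

## 6 Related Work

Lykouris and Vassilvitskii [3] introduced caching with next-request-time predictions, in the form that we call Async. Later algorithms improved its consistency, robustness and dependence on the prediction error [4–8]. The best randomized ones have much better robustness than our $O(k)$, but keep per-item state. Chen et al. [1] compare algorithms by their space and introduce the two modes studied here.

The closest theoretical work is that of Im et al. [9], whose query model is essentially our Sync mode. They obtain ratio $O(\log_{b+1}k)$ with $b$ accurate queries per miss, and they prove a query lower bound that holds with unlimited memory. Their algorithms are marking algorithms. Our lower bound addresses a different cost: with unlimited memory one call per request suffices, and the additional calls arise because answers must be forgotten. Sadek and Eliáš [5] reduce the number of predictions, and Antoniadis et al. [17] reduce their length. Neither studies the memory needed to use them.

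Raghavan and Snir [10] studied memory in online paging without predictions. The potential $|A\setminus O|$ in Lemma 1 comes from the standard analysis of random eviction, as in their work. Choosing victims from a sample [15] and evicting any item beyond a reuse-time boundary [14] are established systems techniques. Sweep shows that a boundary tied to the recent miss count gives a worst-case $(1+\varepsilon)$ guarantee. Sections 4 and 5.2 build on time–space trade-offs for sorting [11–13].

## 7 Conclusion

How far LARU's space can be reduced depends on its mode. With asynchronous predictions, 1-consistency needs $\Omega(k\log k)$ bits. With synchronous predictions, it needs $\Theta(k/S)$ calls per request in the range of Corollary 1. Allowing an $\varepsilon$ fraction of extra misses reduces the requirements to $O(1)$ words and $O(1/\varepsilon)$ calls, with robustness of the same order as LARU's.

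A factor of $\log(1/\varepsilon)$ remains between our bounds when metadata is very small. It arises because misplacing $\varepsilon k$ items can encode about $\varepsilon k\log(1/\varepsilon)$ bits in the cache itself. We do not know whether an algorithm can exploit this. We have not optimized constants, and our algorithms do not address variable item sizes or the eviction constraints of prefix caches.
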